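\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ax}[1]{\langle #1\rangle}

\begin{document}
\title{Specification-aware Robustness Margins and the Cost of Certifying Controllers of Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state-dependent robustness margin tells how much a system may be perturbed before a given controller violates its specification. We show that these margins also measure how hard the controller is to certify. We consider a static controller with a finite input set $U$, a parity condition on the states, a known additive disturbance set, and an $n$-dimensional plant whose Lipschitz constant is at most one eighth of the bound $L$ known to the designer. Let $\cN$ be the infimum of $\sum_u\int(L/\eps(x,u))^n dx$ over the Lipschitz margins $\eps$ that the closed loop tolerates. We first prove that the smallest dyadic symbolic model establishing correctness has $\Theta(\cN)$ cells. We then prove that no sound method does much better on any such closed loop: if a randomized adaptive test certifies it with $T$ experiments of precision $\delta$, then $\cN=O(|U|+T\log^3(2|U|L/\delta))$. Both this bound and a converse extend to Gaussian measurement noise. Finally, we consider unknown plants that can be evaluated exactly, with the specification required on the whole domain of the controller. For $n\ge2$ and $L\ge16$, the optimal worst-case number of evaluations is linear in $\cN$ for safety, quadratic for reachability and recurrence, and exponential for persistence.
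\end{abstract}

\section{Introduction}
Symbolic control proves properties of a continuous system on a finite model, obtained by partitioning the state space and over-approximating the image of each cell~\cite{tabuada,reissig}. Each cell costs a reachability computation or, for an unknown plant, an experiment~\cite{kazemi}. The number of cells is the main obstacle to the method. It has motivated both adaptive partitions and alternatives, such as barrier certificates validated from samples and a Lipschitz bound~\cite{nejati}.

Little is known about how many cells or samples a \emph{particular} closed loop needs. A sufficiently fine grid succeeds whenever the specification holds with a positive uniform margin~\cite{liu}, but its size is dictated by the most fragile state. Subdivision~\cite{dellnitz}, counterexample-guided refinement~\cite{clarke,chaki} and multi-scale abstractions~\cite{girard,hsu} are often much cheaper. To our knowledge, no bound compares their cost on continuous systems with that of the best partition. The lower bounds of~\cite{delim} concern the accuracy with which an abstraction reproduces trajectories, rather than a given specification. Data informativity~\cite{waarde} identifies the data that suffice for linear systems. The closest results concern certified Lipschitz optimization, whose instance-wise cost is, up to logarithmic factors, an integral of an inverse power of the optimality gap~\cite{bachoc,montbrun,zhao}.

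A candidate for the role of that gap is suggested by Ait Si, Girard and Saoud~\cite{source}. From the fixed-point iterates of a safety, reachability, persistence or recurrence problem, they derive a state- and input-dependent bound on the perturbations that a symbolic controller tolerates. Unlike the optimality gap, such a margin is not canonical. Tolerance at one state can be traded for tolerance at another, and a greatest margin need not exist (Remark~\ref{rem:nogreatest}). A margin also guards against perturbations that change at every step, whereas an unknown plant is one fixed map. This leads to the following question: \textit{Do specification-aware margins determine how many cells, or experiments, are needed to certify a controller, and can this number be reached without knowing the plant?}

We answer it for static controllers, parity conditions on the states and additive disturbances. The relevant quantity is the least integral $\cN$ of an inverse margin, defined in~\eqref{eq:cost}. The contributions are as follows.
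\begin{enumerate}
\item For plants whose Lipschitz constant is at most $L/8$, where $L$ is the known bound, the smallest conclusive dyadic model has $\Theta(\cN)$ cells (Theorem~\ref{thm:size}). Up to logarithmic factors, an additive term $|U|$ and a constant change of precision, the same integral gives the least number of experiments of \emph{any} sound test of finite precision (Theorem~\ref{thm:tests}). This holds for each closed loop separately.
\item The key step shows that a violation caused by time-varying perturbations can be reproduced by one Lipschitz model error, with constants independent of the dimension and of the controller (Theorem~\ref{thm:closing}).
\item We determine the price of not knowing the plant (Table~\ref{tab:results}). For reachability and recurrence on the domain of the controller, a simple refinement rule needs $O(\cN^2)$ evaluations, and no method improves the exponent.
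\end{enumerate}

Several ideas come from other areas. Counting cells by an integral is standard in mesh generation~\cite{ruppert}. Shortening pseudo-orbits at near returns is a device from connecting lemmas~\cite{bonatti}. We use the change of measure of~\cite{kaufmann} and the rounding of fractional feedback sets of~\cite{seymour,even}. The analysis of the refinement rule is a witness-set argument in the sense of~\cite{bruce}.

\begin{table}[t]
\centering
\caption{Optimal worst-case number of exact evaluations for an unknown plant with $\cN\le N$, when every state of $\dom(\C)$ is initial ($n\ge2$ and $L\ge16$ fixed).}
\label{tab:results}
\begin{tabular}{lcc}
\toprule
\textbf{Specification}&\textbf{Evaluations}&\textbf{Result}\\
\midrule
Safety&$\Theta(N)$&Thm.~\ref{thm:safety}\\
Reachability&$\Theta(N^2)$&Thms.~\ref{thm:reachup}, \ref{thm:reachlow}\\
Recurrence&$\Theta(N^2)$&Thms.~\ref{thm:reachup}, \ref{thm:reachlow}\\
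Persistence&$2^{\Theta(N)}$&Thm.~\ref{thm:pers}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:general} gives the results common to all specifications. Sections~\ref{sec:safety}--\ref{sec:pers} treat unknown plants for each specification. Section~\ref{sec:comparison} compares different margins on an example. The proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}
\textbf{Notations:} Norms $\|\cdot\|$, distances and closed balls $\B_r(x)$ refer to the infinity norm. We write $t_+=\max\{t,0\}$, and $e_1,\dots,e_n$ for the standard basis of $\R^n$. The logarithm $\log$ is in base $2$. The notation $A\lesssim B$ means $A\le\kappa B$, where $\kappa$ depends only on $n$ and on the largest priority $\bar p$ defined below. In the lower-bound constructions of Sections~\ref{sec:safety}--\ref{sec:pers} and in Section~\ref{sec:comparison}, $\kappa$ may also depend on $L$.

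\subsection{Control systems and specifications}
Let $X=[0,1)^n$, let $U$ be a finite set, and let $D\subseteq\R^n$ be nonempty. A \emph{plant} is a map $f:X\times U\to\R^n$. The class $\F_L$ consists of the plants that are $L$-Lipschitz in $x$. Given $\eps:X\times U\to\R_{\ge0}$, the perturbed system $\Sigma_\eps$ is
\begin{equation}
\label{eq:system}
x_{k+1}\in f(x_k,u_k)+D+\B_{\eps(x_k,u_k)}(0).
\end{equation}
A \emph{controller} is an arbitrary map $\C:X\rightrightarrows U$, with $\dom(\C)=\{x\mid\C(x)\neq\emptyset\}$. Fix an initial set $X^0\subseteq\dom(\C)$. A \emph{behavior} starts in $X^0$, follows~\eqref{eq:system} with $u_k\in\C(x_k)$, and stops only when it reaches a state outside $\dom(\C)$.

A \emph{specification} consists of a terminal set $X_F\subseteq\R^n\setminus\dom(\C)$ and a priority map $p:X\to\{0,\dots,\bar p\}$. A behavior is \emph{correct} if it is finite and ends in $X_F$, or if it is infinite and $\limsup_kp(x_k)$ is even. For a set $X_T$, the four specifications of~\cite{source} are obtained as follows.
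\begin{itemize}
\item Safety: $\dom(\C)\subseteq X_T$, $X_F=\emptyset$ and $p=0$.
\item Reachability: $\C$ is switched off on $X_T$, $X_F=X_T$ and $p=1$.
\item Recurrence: $X_F=\emptyset$, $p=2$ on $X_T$ and $p=1$ elsewhere.
\item Persistence: $X_F=\emptyset$, $p=0$ on $X_T$ and $p=1$ elsewhere.
\end{itemize}
A plant is \emph{correct} if all behaviors of $\Sigma_0$ are correct. The designer knows $D$, $\C$, $X^0$, the specification, and that the plant lies in $\F_L$.

\subsection{Robustness margins and their cost}
\begin{definition}
A \emph{margin} is a map $\eps:X\times U\to(0,L]$ that is $L$-Lipschitz in $x$ and bounded away from zero. It is \emph{admissible} for $f$ if all behaviors of $\Sigma_\eps$ are correct.
\end{definition}
For a noise level $\sigma\in[0,L]$ and a floor $\delta\ge0$, set
\begin{equation}
\label{eq:cost}
I_\sigma(\eps)=\sum_{u\in U}\int_X\Big(\frac{L}{\eps(x,u)}\Big)^n\Big(1+\frac{\sigma^2}{\eps(x,u)^2}\Big)dx,\qquad
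\cN_{\delta,\sigma}=\inf\{I_\sigma(\eps)\mid\eps\ge\delta\text{ admissible}\},
\end{equation}
with $\inf\emptyset=\infty$. We write $\cN=\cN_{0,0}$. Note that $\cN\ge|U|$.

\subsection{Symbolic abstraction of the closed loop}
A \emph{cell} of depth $j$ is a set $a=Q_a\times\{u_a\}$, where $Q_a\subseteq X$ is a half-open dyadic cube of side $s_a=2^{-j}$ and center $c_a$. \emph{Splitting} a cell replaces it by its $2^n$ children. The image of $a$ is over-approximated by the growth bound
\[
R(a)=f(c_a,u_a)+D+\B_{Ls_a/2}(0),
\]
which takes one evaluation of the plant. The \emph{weight} of $a$ is $w_a=1+\sigma^2/(Ls_a)^2$, and $w(\cdot)$ denotes total weight.

Let $G$ be the directed graph whose vertices are the pairs $(a,i)$, over cells of all depths, for which
\[
q_{a,i}=\{x\in Q_a\mid u_a\in\C(x),\ p(x)=i\}
\]
is nonempty. The vertex $(a,i)$ has priority $i$, and it has an edge to $(b,j)$ if $R(a)\cap q_{b,j}\neq\emptyset$. It is \emph{initial} if $q_{a,i}\cap X^0\ne\emptyset$, and it \emph{leaks} if $R(a)\not\subseteq\dom(\C)\cup X_F$. A \emph{counterexample} is a walk from an initial vertex that either ends at a leaking vertex, or is infinite with an odd $\limsup$ of priorities. We write $G_J$ for the subgraph on the cells of depth at most $J$.

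A \emph{partition} $P$ is a finite partition of $X\times U$ into cells. We denote by $H(P)$ the set of strict ancestors of its cells, that is, the cells that were split to obtain $P$. Then $|H(P)|\le|P|$.
\begin{definition}
The \emph{symbolic model} $S_P$ is the subgraph of $G$ on the cells of $P$. The partition is \emph{conclusive} if $S_P$ has no counterexample.
\end{definition}
The model has at most $(\bar p+1)|P|$ states. We count cells and evaluations of the plant. Operations on the known sets are not counted.

\subsection{Experiments and tests}
An \emph{experiment} at $(x,u)$ on a plant $g$ returns $g(x,u)+b(x,u)+\zeta$. The bias $b$ is an unknown measurable map with $\|b\|\le\delta$, and the noise $\zeta$ is drawn independently from $N(0,\sigma^2I)$. A \emph{test} chooses experiments adaptively, possibly at random, and may stop and accept.
\begin{definition}
A test is \emph{sound} if, for every incorrect $g\in\F_L$ and every bias, it accepts with probability at most $1/3$. It \emph{certifies} $f$ if, for every bias, it accepts $f$ with probability at least $2/3$. Its \emph{cost} on $f$ is the supremum over biases of the expected number of experiments. We write $T_{\delta,\sigma}$ for the infimum of this cost over the sound tests that certify $f$.
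\end{definition}
A test may use any kind of certificate or none, and the tests in $T_{\delta,\sigma}$ may be tailored to $f$. Thus $T_{\delta,\sigma}$ is the cost of validating a controller when an exact nominal model is at hand. It is also a lower bound for every sound method that has no such model.

\section{General results for robustness margins}
\label{sec:general}
In this section, the controller, the initial set and the specification are arbitrary.

\subsection{Margins and the size of symbolic models}
\begin{lemma}
\label{lem:walks}
Let $f\in\F_L$ and let $P$ be a partition.
\begin{enumerate}
\item[(i)] If $P$ is conclusive, then $f$ is correct.
\item[(ii)] Consider a walk of $G$ from an initial vertex, and suppose that $\eps\ge Ls_a$ on each of its cells $a$. Then some behavior of $\Sigma_\eps$ begins with the same sequence of priorities. If the walk is a counterexample, then $\eps$ is not admissible.
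\item[(iii)] A walk of $G$ with no cell in $H(P)$ lifts to a walk of $S_P$ with the same priorities, and initial or leaking vertices remain so. Hence $P$ is conclusive if and only if every counterexample has a cell in $H(P)$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:size}
\begin{enumerate}
\item[(i)] Let $f\in\F_L$ and let $\eps$ be an admissible margin. There is a conclusive partition $P$ such that $Ls_a\le\eps\le4Ls_a$ on each $a\in P$, and $w(P)\lesssim I_\sigma(\eps)$.
\item[(ii)] Let $f\in\F_{L/2}$ and let $P$ be a conclusive partition of depth at most $J$. There is an admissible margin $\eps\ge L2^{-J}/4$ with $I_\sigma(\eps)\lesssim w(P)$.
\end{enumerate}
In particular, for $f\in\F_{L/2}$ the smallest conclusive partition has $\Theta(\cN)$ cells.
\end{theorem}

\subsection{Margins and model errors}
A margin allows a different perturbation at each visit to a state. A test only has to exclude fixed Lipschitz plants, which appears to be an easier task. The next theorem bounds the difference. No continuity of the controller is needed.

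\begin{theorem}
\label{thm:closing}
Let $f\in\F_{L/8}$ and let $\eps$ be a margin that is $(L/512)$-Lipschitz. If $\eps$ is not admissible for $f$, then there is an incorrect plant $g\in\F_L$ with $\|g(x,u)-f(x,u)\|\le20\,\eps(x,u)$ for all $(x,u)$.
\end{theorem}

It follows that every data set that guarantees correctness yields a margin, which grows with the distance to the data.

\begin{corollary}
\label{cor:data}
Let $f\in\F_{L/8}$, $0<\delta\le L$, and let $Z\subseteq X\times U$ be finite, with sections $Z_u\subseteq X$. Suppose that every $g\in\F_L$ with $\|g-f\|\le\delta$ on $Z$ is correct. Then
\[
\eps(x,u)=\min\{L,\ \delta/20+L\dist(x,Z_u)/512\}
\]
is admissible, and $\cN\lesssim|U|+|Z|\log(2L/\delta)$.
\end{corollary}
The corollary holds for every static controller, including one designed from the data $Z$.

\subsection{Margins and the number of experiments}
A randomized test need not collect a data set as in Corollary~\ref{cor:data}. It may spread a few checks over many places, relying on the fact that an incorrect plant must differ from $f$ in many of them. Our main result shows that this gains only logarithmic factors.

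\begin{theorem}
\label{thm:tests}
Let $f\in\F_{L/8}$, $0<\delta\le L$, $0\le\sigma\le L$ and $\ell=\log(2|U|L/\delta)$. Then
\[
\cN_{\delta/160,\sigma}\lesssim|U|+\ell^3\,T_{\delta,\sigma}
\qquad\text{and}\qquad
T_{\delta,\sigma}\lesssim\ell\,\cN_{32\delta,\sigma}.
\]
In particular, if some sound test certifies $f$ at cost $T$, then there is a conclusive partition with $|P|\lesssim|U|+\ell^3T$.
\end{theorem}

The proof reads the expected numbers of experiments as a fractional feedback set of $G_J$ and rounds it. The same rounding computes a nearly optimal margin when the plant is known.

\begin{proposition}
\label{prop:compute}
Let $f\in\F_{L/2}$ and $\delta=4L2^{-J}$, and suppose that $\cN_{\delta,0}<\infty$. Let $m=2(\bar p+1)|U|2^{nJ}$. Given $G_J$, one can compute in time polynomial in $m$ a conclusive partition $P$ and an admissible margin $\eps$ such that $|P|+I_0(\eps)\lesssim\cN_{\delta,0}\log^2m$.
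\end{proposition}

The next three sections assume that no model is available, and that evaluations are exact ($\delta=\sigma=0$). We say that a family of plants \emph{requires $T$ evaluations} if every sound test that certifies all its members has cost at least $T$ on one of them.

\section{Safety controller}
\label{sec:safety}
As in~\cite{source}, let the specification be required from every state of $\dom(\C)$. Then all vertices of $G$ are initial. Algorithm~\ref{alg:refine} evaluates the plant at the center of each cell that it creates. For safety there is no vertex of priority $1$, so only the inner loop splits cells.

\begin{algorithm}
\caption{Refinement for safety, reachability and recurrence}
\label{alg:refine}
\begin{algorithmic}[1]
\STATE $P:=\{X\times\{u\}\mid u\in U\}$
\FOR{$t=1,2,\dots$}
\WHILE{some vertex of $S_P$ leaks}
\STATE split its cell
\ENDWHILE
\STATE \textbf{if} $S_P$ has no cycle of vertices of priority $1$ \textbf{then} accept
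\STATE choose a walk of $S_P$ with $t$ vertices, all of priority $1$, and split its cells
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:safety}
Consider safety with $X^0=\dom(\C)$. Algorithm~\ref{alg:refine} is sound. For $f\in\F_L$ with $\cN<\infty$, it accepts with the smallest conclusive partition after $\lesssim\cN$ evaluations. Conversely, for $L\ge16$ and every integer $M\ge1$, there is a safety problem with a plant in $\F_{L/8}$ that has $\cN\lesssim M^n$ and requires $M^n/3$ evaluations.
\end{theorem}

This case is essentially the certification of a pointwise inequality, as in~\cite{bachoc}. It serves as a baseline for the other specifications.

\section{Reachability and recurrence controllers}
\label{sec:reach}
A cycle that avoids the target does not reveal which of its cells is too coarse, and splitting all of them may multiply the size of the model at each round. Algorithm~\ref{alg:refine} splits only a short piece. This suffices because a small conclusive model has no long walk that avoids the target.

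\begin{theorem}
\label{thm:reachup}
Consider reachability or recurrence with $X^0=\dom(\C)$. Algorithm~\ref{alg:refine} is sound. For $f\in\F_L$ with $\cN<\infty$, it accepts after $\lesssim\cN^2$ evaluations.

Suppose moreover that $\eps$ is an admissible margin and that no behavior of $\Sigma_\eps$ has more than $h$ consecutive states outside $X_T$. Then the variant that always chooses walks with $h+1$ vertices accepts after $\lesssim(h+1)I_0(\eps)$ evaluations.
\end{theorem}

Neither version needs to know a margin. Both bounds are optimal in the worst case, even among randomized tests that do not build an abstraction.

\begin{theorem}
\label{thm:reachlow}
Let $n\ge2$ and $L\ge16$, let $k\ge8$ be even, and let $M\ge k$ be an integer. For reachability and for recurrence, there is a problem with two inputs and $X^0=\dom(\C)$, and a family of plants in $\F_{L/8}$, such that:
\begin{enumerate}
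\item[(i)] each plant has an admissible margin with $I_0(\eps)\lesssim M$, for which one can take $h=7k$;
\item[(ii)] the family requires $kM/384$ evaluations.
\end{enumerate}
Taking $M=k$ gives a quadratic lower bound.
\end{theorem}

\section{Persistence controller}
\label{sec:pers}
For persistence, a behavior may drift through the target for a long time before leaving it. A single small region can stop the drift. Such a region is cheap to check but expensive to find.

\begin{theorem}
\label{thm:pers}
For any specification and initial set, trying the uniform partitions of increasing depth is sound, and it accepts every $f\in\F_L$ with $\cN<\infty$ after $2^{O(\cN)}$ evaluations.

Conversely, let $L\ge16$ and let $M\ge2$ be an integer. There is a persistence problem with two inputs and $X^0=\dom(\C)$, and a family of plants in $\F_{L/8}$ with $\cN\lesssim\log M$, that requires $M/48$ evaluations. The same lower bound holds for safety from a single initial state.
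\end{theorem}

Thus no refinement heuristic for persistence can be guaranteed to stay within a polynomial of the smallest model. By Theorem~\ref{thm:safety}, supplying the invariant set reduces the worst-case cost of safety from exponential to linear in the corresponding $\cN$.

\section{Comparison of Robustness Margins}
\label{sec:comparison}
The infimum in~\eqref{eq:cost} cannot be restricted to uniform margins. Nor can it be restricted to margins that preserve the fixed-point iterates, which is the principle applied on a grid in~\cite{source}.

\begin{proposition}
\label{prop:example}
Let $L\ge4$, $|U|=1$, $D=\{0\}$ and $f(x)=c+(x-c)/2$, where $c$ is the center of $X$. Consider reachability of $\B_r(c)$ from the rest of $X$, with $0<r\le1/8$. Then $\cN\lesssim\log(1/r)$, whereas every constant admissible margin has $I_0(\eps)\ge(2L/r)^n$. A perturbation bound that preserves the exact set of states reaching the target in one step must vanish where $\|x-c\|=2r$.
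\end{proposition}

\begin{remark}
\label{rem:nogreatest}
The maximum of two admissible margins need not be admissible, so the infimum cannot be replaced by the cost of a greatest margin. An example is given at the end of the proof of Theorem~\ref{thm:reachlow}.
\end{remark}

\section{Conclusion}
For static controllers, parity conditions on the states and plants in $\F_{L/8}$, the least integral of an inverse margin gives the size of the smallest dyadic symbolic model. In the sense of Theorem~\ref{thm:tests}, it also gives the least number of experiments of any sound method. When the plant is unknown, the four basic specifications fall into a linear, a quadratic and an exponential class.

The results have three limits. Theorem~\ref{thm:closing} needs a gap between the true and the assumed Lipschitz constants, so Theorem~\ref{thm:tests} does not cover tighter prior knowledge. Its proof also uses the absence of memory in the controller and in the specification. Finally, the implicit constants in the counting bounds grow exponentially with $n$. Whether the first two restrictions can be relaxed is left open.

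\appendix
We use the following estimate several times. If $A\subseteq X$ is a point or an axis-parallel segment of length $b\ge0$, and $0<\alpha\le1$, then
\begin{equation}
\label{eq:integral}
\int_X(\alpha+\dist(x,A))^{-n}dx\lesssim b/\alpha+\log(2/\alpha).
\end{equation}
Indeed, the set where $t/2\le\alpha+\dist(x,A)<t$ has volume at most $(b+2t)(2t)^{n-1}$. It remains to sum over $t=2^j\alpha\le4$ with $j\ge1$.

\subsection{Proof of Lemma~\ref{lem:walks}}
\begin{proof}
For $(x,u)\in a$ we have $\|f(x,u)-f(c_a,u)\|\le Ls_a/2$. Hence
\begin{equation}
\label{eq:sandwich}
f(x,u)+D\subseteq R(a)\subseteq f(x,u)+D+\B_{Ls_a}(0).
\end{equation}

(i) Map each pair $(x_k,u_k)$ of a behavior to $(a_k,p(x_k))$, where $a_k\in P$ contains the pair. By the first inclusion, this is a walk of $S_P$ from an initial vertex. If the behavior is incorrect, the walk is a counterexample.

(ii) Let the walk be $(a_k,i_k)_k$. Choose $x_0\in q_{a_0,i_0}\cap X^0$, $x_{k+1}\in R(a_k)\cap q_{a_{k+1},i_{k+1}}$ and $u_k=u_{a_k}$. If the walk ends at a leaking vertex $(a,i)$, choose the next state in $R(a)\setminus(\dom(\C)\cup X_F)$. By the second inclusion, all these steps are allowed in $\Sigma_\eps$.

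(iii) If $b$ is a child of $a$, then $\|c_b-c_a\|=s_a/4$. Therefore $R(b)\subseteq R(a)$, and clearly $q_{b,i}\subseteq q_{a,i}$. So replacing cells by ancestors preserves edges, initial vertices and leaks. A cell outside $H(P)$ is contained in a cell of $P$, which gives the lift. The last claim follows because $P\cap H(P)=\emptyset$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}
\begin{proof}
(i) Start from the cells of depth $0$ and split every cell $a$ with $Ls_a>\inf_a\eps$. This stops because $\inf\eps>0$. On each cell of the resulting partition, $\eps\ge Ls_a$, so $P$ is conclusive by Lemma~\ref{lem:walks}(ii).

If $a\in P$ has a parent, then $\inf\eps<2Ls_a$ on the parent, whose side is $2s_a$. Thus $\eps\le4Ls_a$ on $a$. At depth $0$ this follows from $\eps\le L$. Consequently $w_as_a^{-n}\le4^{n+2}(L/\eps)^n(1+\sigma^2/\eps^2)$ on $a$. Integrating over $a$ and summing gives the bound.

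(ii) Define
\[
\rho(x,u)=\min\{s_a+\dist(x,Q_a)\mid a\in P,\ u_a=u\},\qquad\eps=L\rho/4.
\]
This is a margin, and $\eps\ge L2^{-J}/4$. For $(x,u)\in a\in P$, both $\eps(x,u)$ and $\|f(x,u)-f(c_a,u)\|$ are at most $Ls_a/4$. So all successors of $(x,u)$ in $\Sigma_\eps$ lie in $R(a)$, and the proof of Lemma~\ref{lem:walks}(i) shows that $\eps$ is admissible.

Suppose that $2^{-j-1}<\rho(x,u)\le2^{-j}$. Then $x$ is within $2^{-j}$ of a cube $Q_a$ with $a\in P$, $u_a=u$ and depth at least $j$. Let $a'\in P\cup H(P)$ be the cell of depth $j$ containing $a$. The point $x$ lies in the $2^{-j}$-neighborhood of $Q_{a'}$, which has volume $3^n2^{-jn}$. The integrand of $I_\sigma$ at $(x,u)$ is at most $64\cdot8^n2^{jn}w_{a'}$. Hence
\[
I_\sigma(\eps)\le64\cdot24^n\big(w(P)+w(H(P))\big).
\]
A cell weighs at most half as much as its children together, so $w(H(P))\le w(P)$. The last claim of the theorem is the case $\sigma=0$.
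\end{proof}

\subsection{Proof of Theorem~\ref{thm:closing}}
\begin{proof}
Put $K=L/8$, so that $f$ is $K$-Lipschitz and $\eps$ is $(K/64)$-Lipschitz. Take an incorrect behavior of $\Sigma_\eps$, and write
\[
x_{j+1}\in f(x_j,u_j)+\xi_j+D,\qquad\|\xi_j\|\le\eps_j:=\eps(x_j,u_j).
\]
Say that the index $j$ is \emph{close to} $m$ if $u_j=u_m$ and $\|x_j-x_m\|\le8\eps_j/K$. In that case
\begin{equation}
\label{eq:close}
\tfrac78\eps_j\le\eps_m\le\tfrac98\eps_j.
\end{equation}

\emph{Step 1: selecting separated indices.}
If the behavior is finite, let $k$ be the index of its last state. If it is infinite, let $i$ be the odd $\limsup$ of its priorities. Since $X$ is bounded, $U$ is finite and $\inf\eps>0$, there are indices $k'<k$ such that $k'$ is close to $k$, $p(x_k)=i$, and no priority after time $k'$ exceeds $i$. Define
\[
\nu(m)=1+\max\{j<k\mid j\text{ is close to }m\}
\]
for $m<k$, and also for $m=k$ in the infinite case. Then $m<\nu(m)\le k$ for $m<k$, and $k'<\nu(k)\le k$ in the infinite case. By construction,
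\begin{equation}
\label{eq:far}
\text{no index $j$ with $\nu(m)\le j<k$ is close to $m$.}
\end{equation}

In the finite case, \emph{retain} the indices $0,\nu(0),\nu^2(0),\dots$ that are smaller than $k$. In the infinite case, first retain the \emph{cycle} $k,\nu(k),\nu^2(k),\dots$, up to its return to $k$. Then let $m^*$ be the first term of $0,\nu(0),\dots$ that is close to an index of the cycle. It exists because this sequence reaches $k$. Retain also the terms before $m^*$, which form the \emph{stem}. In both cases, \eqref{eq:far} and the choice of $m^*$ show that no retained index is close to one retained before it.

\emph{Step 2: defining $g$ at the retained indices.}
For a retained $m$, put $j=\nu(m)-1$ and
\[
g(x_m,u_m)=f(x_j,u_j)+\xi_j.
\]
Then $x_{\nu(m)}\in g(x_m,u_m)+D$. Since $j$ is close to $m$, \eqref{eq:close} gives
\begin{equation}
\label{eq:amplitude}
\|g(x_m,u_m)-f(x_m,u_m)\|\le9\eps_j\le\tfrac{72}{7}\eps_m.
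\end{equation}
Let $m'$ be retained after $m$ with the same input $u$, and put $t=\|x_m-x_{m'}\|$. As $m'$ is not close to $m$, we have $\eps_{m'}<Kt/8$, and therefore $\eps_m<9Kt/64$. It follows that
\[
\|g(x_m,u)-g(x_{m'},u)\|\le Kt+\tfrac{72}{7}\cdot\tfrac{17}{64}Kt\le4Kt.
\]

\emph{Step 3: joining the stem to the cycle.}
This step is needed only in the infinite case with $m^*<k$. Put $u=u_{m^*}$. Among the retained indices with input $u$, let $m^\circ$ minimize $\|x_{m^\circ}-x_{m^*}\|$. Since $m^*$ is close to some retained index, it is close to $m^\circ$. By~\eqref{eq:far} it is close to no index of the stem, so $m^\circ$ lies on the cycle. Define $g(x_{m^*},u)=g(x_{m^\circ},u)$.

Every retained $m$ with input $u$ satisfies $\|x_{m^\circ}-x_m\|\le2\|x_{m^*}-x_m\|$. So $g$ is Lipschitz with constant $8K=L$ on the points defined so far. By~\eqref{eq:close} and~\eqref{eq:amplitude},
\[
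\|g(x_{m^*},u)-f(x_{m^*},u)\|\le\big(8+\tfrac{72}{7}\cdot\tfrac98\big)\eps_{m^*}\le20\,\eps_{m^*}.
\]

\emph{Step 4: extension.}
A real $L$-Lipschitz function on a subset of a metric space has an $L$-Lipschitz extension~\cite{mcshane}. Extend each coordinate of each $g(\cdot,u)$ to $X$ in this way. Then truncate it between the corresponding coordinate of $f(\cdot,u)$ minus and plus $20\eps(\cdot,u)$. Both bounds are $L$-Lipschitz, so $g\in\F_L$, and the prescribed values are unchanged.

In the finite case, $g$ has a behavior from $x_0$ through the retained states to the incorrect final state $x_k$. In the infinite case, it has a behavior that follows the stem to $x_{m^*}$ and then repeats the cycle, whose largest priority is $i$. Thus $g$ is incorrect.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:data}}
\begin{proof}
The margin is $(L/512)$-Lipschitz and equals $\delta/20$ on $Z$. If it were not admissible, Theorem~\ref{thm:closing} would contradict the hypothesis. Moreover,
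\[
(L/\eps(x,u))^n\le1+512^n\sum_{z\in Z_u}(\delta/L+\|x-z\|)^{-n},
\]
and~\eqref{eq:integral} gives the bound on $\cN$.
\end{proof}

\subsection{A rounding lemma}
We use the following result of Even, Naor, Schieber and Sudan on subset feedback vertex sets.

\begin{theorem}[\cite{even}]
\label{thm:enss}
Consider a directed graph with at most $m$ vertices, $m\ge2$, positive vertex weights $w_v$, and a set $Y$ of vertices. Let $y_v\ge0$ sum to at least $1$ on every simple cycle that meets $Y$. Then one can find in polynomial time a set of vertices that meets all these cycles and has weight $O(\log^2m)\sum_vw_vy_v$.
\end{theorem}
The set can be required to avoid the vertices with $y_v=0$. To see this, give them a weight larger than the bound, which leaves the bound unchanged.

Let $y_a\ge0$ be given for the cells of depth at most $J$, with $y_a=0$ at depth $J$. Each vertex of $G_J$ inherits $y$ and $w$ from its cell. The \emph{length} of a walk is the sum of $y$ along its vertices. Let $\pi(v)\in[0,\infty]$ be the least length of a walk of $G_J$ from an initial vertex to $v$. Call $y$ \emph{feasible} if
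\begin{itemize}
\item $\pi(v)\ge1$ for every leaking vertex $v$, and
\item $\pi(v)+\operatorname{length}(\Gamma)\ge1$ for every closed walk $\Gamma$ of $G_J$ whose largest priority is odd and every $v$ on $\Gamma$.
\end{itemize}
This holds whenever $y$ sums to at least $1$ over the cells of every counterexample of $G_J$.

\begin{lemma}
\label{lem:round}
Let $m=2(\bar p+1)|U|2^{nJ}$. From a feasible $y$, one obtains in polynomial time a conclusive partition of depth at most $J$ with $w(P)\lesssim|U|+\log^2m\sum_aw_ay_a$.
\end{lemma}
\begin{proof}
The graph $G_J$ has at most $m$ vertices. For $t\in(0,1/2)$, let
\[
F_t=\{v\mid\pi(v)-y_v\le t<\pi(v)\}.
\]
For a uniformly random $t$, a vertex $v$ lies in $F_t$ with probability at most $2y_v$. Fix $t$ such that $w(F_t)\le2\sum_vw_vy_v$. By induction along the walk, every walk from an initial vertex that avoids $F_t$ stays in $V_t=\{v\mid\pi(v)\le t\}$. No vertex of $V_t$ leaks, and every cycle in $V_t$ whose largest priority is odd has length at least $1/2$.

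For each odd $i$, apply Theorem~\ref{thm:enss} with the values $2y$ to the vertices of $V_t$ of priority at most $i$, taking for $Y$ those of priority $i$. Let $H$ consist of the cells of the resulting vertices and the cells of $F_t$. An infinite counterexample with $\limsup$ equal to $i$ contains a simple cycle with largest priority $i$. So every counterexample of $G_J$ has a cell in $H$. Moreover, $H$ has no cell of depth $J$, and $w(H)\lesssim\log^2m\sum_aw_ay_a$.

Remove cells from $H$ until it is minimal among the sets meeting every counterexample of $G_J$. It is then closed under taking parents. Indeed, suppose that $b\in H$ has a parent $a\notin H$. By minimality, some counterexample meets $H$ only in $b$. Replacing $b$ by $a$, as in Lemma~\ref{lem:walks}(iii), gives a counterexample that avoids $H$, a contradiction.

Hence $H=H(P)$ for a partition $P$ of depth at most $J$. It is conclusive because its cells are not in $H$. Finally, $w(P)\le2|U|+2^{n+2}w(H)$, since $\sigma\le L$.
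\end{proof}

\subsection{Proof of Theorem~\ref{thm:tests}}
\begin{proof}
\emph{First inequality.}
Take a sound test that certifies $f$ at finite cost $T$. For $A\subseteq X\times U$, let $\lambda(A)$ be the expected number of experiments in $A$ when the test runs on $f$ with zero bias. Let $J$ be the least integer with $20L2^{-J}\le\delta$. Then $J\lesssim\ell$ and $L2^{-J}>\delta/40$. For a cell $a$, put
\[
a^+=\{(x,u_a)\mid x\in X,\ \dist(x,Q_a)\le512s_a\}.
\]
Fix a counterexample of $G_J$, and let $\Gamma$ be the set of its cells of depth less than $J$. We claim that
\begin{equation}
\label{eq:claim}
\sum_{a\in\Gamma}\frac{\lambda(a^+)}{w_a}\ge\frac1{7200\,n}.
\end{equation}
Consider the margin
\[
\eps(x,u)=L\max\Big\{2^{-J},\ \max_{a\in\Gamma,\,u_a=u}\big(s_a-\dist(x,Q_a)/512\big)\Big\}.
\]
It is $(L/512)$-Lipschitz, and it is not admissible by Lemma~\ref{lem:walks}(ii). Theorem~\ref{thm:closing} gives an incorrect $g\in\F_L$ with $\|g-f\|\le20\eps$. Give $g$ the bias $f-g$ where $\|g-f\|\le\delta$, and zero bias elsewhere. If the mean answers for $f$ and $g$ differ at $(x,u)$, then $\eps(x,u)>L2^{-J}$. In that case there is $a\in\Gamma$ such that $(x,u)\in a^+$ and the means differ by at most $20Ls_a$.

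Let $A$ be the union of the sets $a^+$ over the cells $a\in\Gamma$ with $Ls_a\ge\sigma$. These cells have $w_a\le2$, so~\eqref{eq:claim} holds if $\lambda(A)\ge1/6$. Otherwise, modify the test so that it stops without accepting just before its first experiment in $A$. The modified test accepts $f$ with probability at least $1/2$, and $g$ with probability at most $1/3$.

For $\sigma=0$ this is impossible, since the two runs coincide. For $\sigma>0$, the chain rule shows that the relative entropy of the run on $f$ with respect to the run on $g$ is the expected sum, under $f$, of the relative entropies of the individual answers. With Pinsker's inequality, this gives
\[
2\Big(\frac16\Big)^2\le\sum_{a\in\Gamma,\ Ls_a<\sigma}\lambda(a^+)\frac{n(20Ls_a)^2}{2\sigma^2}\le400\,n\sum_{a\in\Gamma}\frac{\lambda(a^+)}{w_a}.
\]
This proves~\eqref{eq:claim}.

Set $y_a=7200\,n\,\lambda(a^+)/w_a$ at depths less than $J$, and $y_a=0$ at depth $J$. By~\eqref{eq:claim}, $y$ is feasible. A point lies in at most $1026^n$ sets $a^+$ of each depth, so $\sum_aw_ay_a\lesssim JT$. Since $\log m\lesssim\ell$, Lemma~\ref{lem:round} gives a conclusive partition of depth at most $J$ with $w(P)\lesssim|U|+\ell^3T$. Theorem~\ref{thm:size}(ii) turns it into an admissible margin that is at least $\delta/160$ and satisfies the same bound.

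\emph{Second inequality.}
Let $\eps\ge32\delta$ be admissible. Apply Theorem~\ref{thm:size}(i) to $\eps/4$. The resulting partition satisfies $4Ls_a\le\eps\le16Ls_a$ on each cell, and $w(P)\lesssim I_\sigma(\eps)$. In particular $Ls_a\ge2\delta$, so $\ln(6n|P|)\lesssim\ell$.

For each $a\in P$, average $1+\lceil8\sigma^2\ln(6n|P|)/(Ls_a)^2\rceil$ experiments at $(c_a,u_a)$. Accept if every average is within $Ls_a$ of $f(c_a,u_a)$. This uses $\lesssim\ell\,w(P)$ experiments. By the Gaussian tail bound and a union bound over $n|P|$ coordinates, with probability at least $2/3$ each averaged noise has norm at most $Ls_a/2$.

On that event, the plant $f$ is accepted, because $\delta\le Ls_a/2$. On the same event, an accepted plant $g\in\F_L$ satisfies $\|g-f\|\le2Ls_a$ at each center, hence $\|g-f\|\le3Ls_a\le\eps$ on each cell. Its behaviors are then behaviors of $\Sigma_\eps$, so it is correct. Thus the test is sound and certifies $f$.
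\end{proof}

\subsection{Proof of Proposition~\ref{prop:compute}}
\begin{proof}
Take $\sigma=0$. By Theorem~\ref{thm:size}(i), there is a conclusive partition $P^*$ with $|P^*|\lesssim\cN_{\delta,0}$ and $4Ls_a\ge\delta$ on all cells. Its depth is therefore at most $J$. By Lemma~\ref{lem:walks}(iii), the indicator of $H(P^*)$ is feasible. Minimizing $\sum_ay_a$ over the feasible $y$ is a linear program. A violated constraint can be found by shortest-path computations, so the ellipsoid method solves it in polynomial time. Apply Lemma~\ref{lem:round} to the solution, and then Theorem~\ref{thm:size}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:safety}}
In the remaining constructions, $x^1,\dots,x^n$ are the coordinates of $x$. We write $\ax{t}=(t,\tfrac12,\dots,\tfrac12)$ and $\Lambda=\{\ax{t}\mid0\le t<1\}$.

\begin{proof}
The algorithm accepts only with a conclusive partition, so it is sound by Lemma~\ref{lem:walks}(i). Let $P^*$ be any conclusive partition. A leaking vertex is itself a counterexample, so its cell lies in $H(P^*)$. Hence the algorithm stops with $H(P)\subseteq H(P^*)$, and $P$ is the smallest conclusive partition. It has made $|P|+|H(P)|\lesssim\cN$ evaluations, by Theorem~\ref{thm:size}(i).

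For the converse, take one input, $\dom(\C)=X$, $D=\{0\}$, $\alpha=1/(2M)$ and $f\equiv\ax{1-\alpha}$. The constant margin $\alpha/2$ is admissible. Divide $X$ into $M^n$ cubes of side $2\alpha$. For the center $z$ of any of them, the plant $f+(\alpha-\|x-z\|)_+e_1$ is incorrect and differs from $f$ only inside that cube. When run on $f$, the test must therefore evaluate a point of each cube with probability at least $1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reachup}}
\begin{proof}
The priorities lie in $\{1,2\}$ and all vertices are initial. So a partition is conclusive exactly when its model has no leak and no cycle of vertices of priority $1$. Soundness follows from Lemma~\ref{lem:walks}(i).

Let $P^*$ be a smallest conclusive partition, and put $N=|P^*|\lesssim\cN$. A walk of $S_{P^*}$ whose vertices all have priority $1$ cannot repeat a cell, so it has at most $N$ vertices. By Lemma~\ref{lem:walks}(iii), the walk chosen in any round $t>N$ contains a cell of $H(P^*)$. Every cell split in the inner loop also lies in $H(P^*)$. No cell is split twice, and $|H(P^*)|\le N$. Hence the inner loop makes at most $N$ splits in total, and at most $2N$ rounds choose a walk. The number of evaluations is at most $|U|+2^n(N+4N^2)$.

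For the variant, let $P^*$ be the partition that Theorem~\ref{thm:size}(i) associates with $\eps$. By Lemma~\ref{lem:walks}(ii), $S_{P^*}$ has no walk with $h+1$ vertices of priority $1$. So each splitting step splits at most $h+1$ cells, of which at least one lies in $H(P^*)$. There are thus at most $(h+1)|P^*|\lesssim(h+1)I_0(\eps)$ splits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reachlow}}
\begin{lemma}
\label{lem:couple}
Let $\delta=\sigma=0$. Suppose that a sound test certifies $f$ at cost at most $T$, and let $g\in\F_L$ be incorrect. When the test runs on $g$, with probability at least $1/4$ one of its first $12T$ evaluations is at a point where $g\neq f$.
\end{lemma}
\begin{proof}
By Markov's inequality, the test accepts $f$ within $12T$ evaluations with probability at least $7/12$. It accepts $g$ with probability at most $4/12$. With the same random choices, the two runs agree until they evaluate a point where $g\ne f$.
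\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reachlow}]
Put $r=1/(8k)$, $\alpha=r/(2M)$ and $b_i=1/4+4ri$, so that $b_k=3/4$. Let $X_T=\{x\in X\mid x^2<1/2\}$ and $D=[-r,r]e_1$. The controller applies input $1$ where $x^1<3/4$ and input $2$ elsewhere. For reachability, it is switched off on $X_T$.

For each $0\le i<k$, choose $z_i$ among the $M$ numbers $b_i+\alpha,b_i+3\alpha,\dots,b_i+r-\alpha$. Define the bump $\beta_i(x)=(\alpha-\|x-\ax{z_i}\|)_+$. The $kM$ possible bumps are positive on disjoint sets. Set
\begin{align*}
g_z(x,1)&=\ax{\max\{x^1,\tfrac18\}+4r}-\Big(\alpha+\tfrac14\dist(x,\Lambda)-\sum_{i=0}^{k-1}\beta_i(x)\Big)e_2,\\
g_z(x,2)&=\ax{\tfrac14}.
\end{align*}
This plant is incorrect, because it can repeat the cycle $\ax{z_0},\dots,\ax{z_{k-1}},\ax{3/4}$ outside $X_T$. For $k/2\le i<k$, let $f_{z,i}$ be $g_z$ with $\beta_i$ removed. These plants form the family. All plants considered lie in $\F_2\subseteq\F_{L/8}$.

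(i) Let $\Lambda_i$ be the part of $\Lambda$ in the slab $|x^1-b_i|\le3r$. Define
\[
\eps_i(x,1)=\tfrac18\min\{r+\dist(x,\Lambda),\ \alpha+\dist(x,\Lambda_i)\},\qquad\eps_i(x,2)=\tfrac18.
\]
By~\eqref{eq:integral}, $I_0(\eps_i)\lesssim1/r+r/\alpha+\log(2/\alpha)\lesssim M$. Since $r\le1/64$ and $\eps_i(x,1)<1/14$, all perturbed successors of $f_{z,i}$ in closed loop lie in $X$.

Consider a step with input $1$ from $x$ to a state outside $X_T$. In the slab, all remaining bumps vanish and $\eps_i(x,1)<\alpha+\frac14\dist(x,\Lambda)$. So $x$ is not in the slab. The step also requires
\[
\tfrac14\dist(x,\Lambda)\le\eps_i(x,1)\le\tfrac18\big(r+\dist(x,\Lambda)\big).
\]
This gives $\dist(x,\Lambda)\le r$ and $\eps_i(x,1)\le r/4$. The new first coordinate thus exceeds $\max\{x^1,1/8\}$ by between $2r$ and $6r$.

A run outside $X_T$ therefore moves to the right under input $1$, and it cannot cross the slab, which has width $6r$. A step with input $2$ ends at $x^1\le3/8+r$, to the left of the slab. So the run contains at most one state with input $2$, and at most two stretches of at most $3k+1$ states with input $1$. Hence $\eps_i$ is admissible, with $h=7k$.

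(ii) Suppose that a sound test certifies every $f_{z,i}$ at cost at most $T$. Run it on $g_z$, with the $z_i$ independent and uniform. Say that $\beta_i$ is \emph{found} when the test evaluates a point $(x,1)$ with $\beta_i(x)>0$. By Lemma~\ref{lem:couple}, the expected number of bumps found in the first $T'=12T$ evaluations is at least $k/8$.

An evaluation probes at most one possible position of one bump, and it reveals only whether the bump is there. At most $2T'/M$ bumps have $M/2$ or more of their positions probed. As long as a bump is not found and fewer than $M/2$ of its positions have been probed, a further probe finds it with probability at most $2/M$. So the expected number found is at most $4T'/M$. This gives $T\ge kM/384$.

Finally, we justify Remark~\ref{rem:nogreatest}. Remove two bumps $\beta_i$ and $\beta_j$ from $g_z$, with $k/2\le i$ and $i+2\le j<k$. By the proof of (i), both $\eps_i$ and $\eps_j$ are admissible for this plant. Their maximum equals $r/8\ge\alpha$ at $(\ax{z_i},1)$ and at $(\ax{z_j},1)$. It therefore allows the incorrect cycle of $g_z$.
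\end{proof}

\subsection{Proof of Theorem~\ref{thm:pers}}
\begin{proof}
Soundness follows from Lemma~\ref{lem:walks}(i). A smallest conclusive partition $P^*$ has depth $J\le|H(P^*)|\lesssim\cN$. The uniform partition $P$ of depth $J$ has $H(P)\supseteq H(P^*)$, so it is conclusive by Lemma~\ref{lem:walks}(iii). Reaching it takes at most $2|U|2^{nJ}=2^{O(\cN)}$ evaluations.

For the converse, let $X_T=\{x\in X\mid x^1<1/2\}$, $D=\{0\}$ and $\alpha=1/(32M)$. The controller applies input $1$ on $X_T$ and input $2$ elsewhere. The plant
\[
g(x,1)=\ax{\max\{x^1,\tfrac18\}+\alpha},\qquad g(x,2)=\ax{\tfrac18}
\]
leaves $X_T$ infinitely often, so it is incorrect. For $z\in\{1/4+4\alpha j\mid0\le j<M\}$, define
\[
f_z(x,1)=g(x,1)-(2\alpha-\|x-\ax{z}\|)_+e_1,\qquad f_z(x,2)=g(x,2).
\]
These plants lie in $\F_2$ and differ from $g$ on $M$ disjoint sets. Suppose that a sound test certifies all of them at cost at most $T$. By Lemma~\ref{lem:couple}, its first $12T$ evaluations on $g$ meet each of these sets with probability at least $1/4$. Hence $T\ge M/48$.

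It remains to bound $\cN$. Take
\[
\eps(x,1)=(\alpha+\|x-\ax{z}\|)/16,\qquad\eps(x,2)=1/16.
\]
By~\eqref{eq:integral}, $I_0(\eps)\lesssim\log M$. All perturbed successors of $f_z$ in closed loop lie in $X$. Consider the set
\[
S=\{x\in X\mid x^1+\dist(x,\Lambda)\le z\}\subseteq X_T.
\]
Every perturbed step with input $2$ ends in $S$.

For $x\in S$, put $t=z-x^1=\|x-\ax{z}\|$ and write $f_z(x,1)=\ax{z-\gamma}$. If $x^1\ge1/8$, then $\gamma=\max\{t-\alpha,\alpha\}$. Otherwise $\gamma\ge3/32$ and $t\le3/8$. In both cases $\gamma\ge(\alpha+t)/8=2\eps(x,1)$. A perturbation increases $x^1+\dist(x,\Lambda)$ by at most twice its norm, so $S$ is invariant. Thus every behavior has at most one state outside $X_T$, and $\eps$ is admissible.

For safety from a single state, restrict the controller to $X_T$ and take $X^0=\{\ax{1/8}\}\subseteq S$. The plant $g$ is again incorrect, and $\eps$ is again admissible for $f_z$.
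\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
Take $\eps(x)=(r+\|x-c\|)/8$. Outside the target, every successor $x'$ satisfies $\|x'-c\|\le\frac34\|x-c\|$. So $\eps$ is admissible, and~\eqref{eq:integral} bounds its cost. A constant margin larger than $r/2$ can hold the state at a point just outside the target, which gives the second claim. Finally, a state with $\|x-c\|=2r$ is mapped to the boundary of the target, so any positive perturbation bound at that state allows a successor outside it.
\end{proof}

\end{document}
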